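\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}

\title[A short proof of linear response in $\T^d$]{A short proof of linear response for Brownian motion with bounded drift in $\T^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a standard Brownian motion with drift $b+\delta\eta$ on the flat torus $\T^d$, where $b$ and $\eta$ are bounded and measurable. Del Sarto, Flandoli, Galatolo, Jain and Ni proved that the stationary expectation of each $L^2$ observable has a derivative at $\delta=0$, given by a resolvent formula, and that this derivative is a continuous linear functional of $\eta\in L^\infty$.

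We give a short proof of their theorem under the same hypotheses. By Girsanov's theorem, the transition density is the image of an explicit exponential under a bounded operator that does not depend on the drift. Dominated convergence and the Fredholm alternative then give the result, with no use of the Fokker--Planck equation, Harnack's inequality or a spectral gap.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A random dynamical system has \emph{linear response} when its stationary averages are differentiable with respect to a perturbation of the dynamics. If the derivative is also a continuous linear functional of the perturbation, then finding the most effective perturbation, the \emph{optimal response problem}, becomes a question of elementary convex optimisation.

Del Sarto, Flandoli, Galatolo, Jain and Ni \cite[Theorem 1]{DFGJN} established both properties for stochastic differential equations (SDEs) on $\T^d$ with standard additive noise, drift and perturbation in $L^\infty$, and observables in $L^2$. Their proof rests on an appendix of about sixteen pages on the Fokker--Planck equation. Heat semigroup estimates and singular Gr\"onwall inequalities give upper bounds and perturbation bounds for the densities, and the parabolic Harnack inequality gives a uniform lower bound. From these they deduce a spectral gap, its persistence under perturbation, the continuity of the invariant density, and finally its differentiability.

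In this paper we prove the same theorem without those steps. We start a Brownian motion $B$ from the uniform distribution and write the time-one transition density for the drift $g$ as
\[
J^*Z^g,\qquad\text{where } JF:=F(B_0,B_1)
\]
and $Z^g$ is the Girsanov weight. The operator $J$ is bounded between $L^2$ spaces and does not involve $g$. The weight is positive, square integrable and differentiable in the drift, and the density inherits each of these properties. The first two make $\Id$ minus the transfer operator invertible after a rank-one correction. The third gives the response formula. Apart from basic measure theory and functional analysis, the only results quoted are Girsanov's theorem, the compactness of operators with an $L^2$ kernel, and the Fredholm alternative.

The individual ideas have precedents. Differentiating the Girsanov weight is the likelihood ratio method, see \cite{FLLLT}. The closest work in this direction is that of Koltai, Lie and Plonka \cite{KLP}, who use it to differentiate transfer operators and their simple eigenfunctions with respect to the drift. They allow variable, time-dependent coefficients, but their operator results concern $C^{1+\alpha}$ drifts and use a pointwise upper bound on the transition density \cite[Lemma 4.1]{KLP}. Their reference process is the unperturbed diffusion. Ours is Brownian motion, so the only kernel we need to bound is the explicit heat kernel. The formula $J^*Z^g$ is a form of the classical representation of a transition density by a Brownian bridge expectation, see for instance \cite{DF}. Girsanov's theorem is also a known alternative to Harnack's inequality in the study of mixing, see \cite[Section 2.4]{Ver}.

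On the operator side, Hairer and Majda \cite{HM} derive linear response for $C^1$ observables from a spectral gap. Antown, Froyland and Galatolo \cite[Theorem 2.2 and Corollary 3.5]{AFG} derive it for mixing operators whose kernels are assumed differentiable in $L^2$, and \cite{DFGJN} follows their argument. We use instead the rank-one correction from the perturbation theory of finite Markov chains \cite{Sch,Kem}, together with the usual Perron--Frobenius sign argument. Our contribution is the observation that these devices together prove the full theorem of \cite{DFGJN} for measurable drifts, with no pointwise bound on their transition densities. We do not reprove the auxiliary estimates of \cite{DFGJN}, which are not part of that theorem.

The statements are collected in Section \ref{sec:main}. Section \ref{sec:sde} treats the transition density and Section \ref{sec:transfer} the transfer operator. Section \ref{sec:response} completes the proof of linear response. Section \ref{sec:optimal} deduces the results of \cite{DFGJN} on optimal perturbations.

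\subsection*{Notation}
Integrals over $\T^d=\R^d/\Z^d$ are taken with respect to Lebesgue measure, which has mass one. Function spaces are real, $\|\cdot\|_q$ is the $L^q$ norm, and
\[
V_{L^2}:=\Big\{f\in L^2(\T^d):\int f\,dx=0\Big\}.
\]
We write $f^+$ and $f^-$ for the positive and negative parts of $f$, and $\mathbf 1$ for the constant function one. Elements of $L^\infty(\T^d;\R^d)$ are represented by bounded Borel fields.

\section{Main results}\label{sec:main}

For $b,\eta\in L^\infty(\T^d;\R^d)$ and $\delta\in\R$, let $p^\delta(x,y)$ be the time-one transition density of the equation
\begin{equation}\label{eq:sde}
dX_t=\big(b(X_t)+\delta\eta(X_t)\big)\,dt+dW_t
\end{equation}
on $\T^d$, where $W$ is a standard $d$-dimensional Brownian motion. The transfer operator
\[
(\cL_\delta f)(y):=\int p^\delta(x,y)f(x)\,dx
\]
acts on $L^1(\T^d)$ and preserves integrals, since $\int p^\delta(x,y)\,dy=1$. Note that $\cL_0$ does not depend on $\eta$.

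Part (iii) of the next statement contains \cite[Theorem 1]{DFGJN}. Parts (i) and (ii) show that the objects appearing in it exist. The operator $D$ is the one denoted by $D^{L^\infty}_{f_0,1}$ in \cite[Section 2]{DFGJN}. All limits in $\delta$ are two-sided.

\begin{theorem}[Linear response]\label{thm:main}
Fix $b\in L^\infty(\T^d;\R^d)$.
\begin{enumerate}
\item[(i)] For all $\eta\in L^\infty(\T^d;\R^d)$ and $\delta\in\R$, the operator $\cL_\delta$ is bounded on $L^2(\T^d)$ and has exactly one fixed point $f_\delta\in L^2(\T^d)$ of integral one. This function is non-negative, and $\Id-\cL_\delta\colon V_{L^2}\to V_{L^2}$ has a bounded inverse.
\item[(ii)] The limit
\[
D(\eta):=\lim_{\delta\to0}\frac{(\cL_\delta-\cL_0)f_0}{\delta}
\]
exists in $L^2(\T^d)$ and defines a bounded linear operator $D\colon L^\infty(\T^d;\R^d)\to V_{L^2}$.
\item[(iii)] For each $\eta\in L^\infty(\T^d;\R^d)$, the quotient $(f_\delta-f_0)/\delta$ converges in $L^2(\T^d)$ to $(\Id-\cL_0)^{-1}D(\eta)$ as $\delta\to0$. Consequently, for each $\phi\in L^2(\T^d)$,
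\[
R(\phi,\eta):=\lim_{\delta\to0}\frac{\int\phi f_\delta\,dx-\int\phi f_0\,dx}{\delta}
=\int\phi\,(\Id-\cL_0)^{-1}D(\eta)\,dx,
\]
and $R(\phi,\cdot)$ is linear and continuous on $L^\infty(\T^d;\R^d)$.
\end{enumerate}
\end{theorem}

The application to optimal response, \cite[Theorems 2 and 3]{DFGJN}, is contained in the following statement. As in that paper, a closed convex set is called \emph{strictly convex} if the open segment between any two distinct points of the set lies in its interior relative to its closed affine hull.

\begin{theorem}[Optimal perturbations]\label{thm:opt}
Fix $b\in L^\infty(\T^d;\R^d)$, $\phi\in L^2(\T^d)$, and a Hilbert space $\cH$ continuously embedded in $L^\infty(\T^d;\R^d)$. Suppose that $P\subset\cH$ is closed, bounded and strictly convex, that $0\in P$, and that $R(\phi,\cdot)$ does not vanish identically on $P$.
\begin{enumerate}
\item[(i)] The functional $R(\phi,\cdot)$ has exactly one maximiser in $P$.
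\item[(ii)] If $P$ is the closed unit ball, the maximiser is $v/\|v\|_\cH$, where $v$ is the Riesz representative of $R(\phi,\cdot)$ in $\cH$. In any orthonormal basis $(e_i)$ of $\cH$ one has $v=\sum_iR(\phi,e_i)\,e_i$.
\end{enumerate}
\end{theorem}

\section{Stochastic differential equations on \texorpdfstring{$\T^d$}{the torus}}\label{sec:sde}

\subsection{Preliminaries}
On a probability space $(\Omega,\mathcal F,\mathbb P)$, let $B_0$ be a random point of $\T^d$ independent of $W$, and put $B_t:=B_0+W_t \bmod \Z^d$. For a bounded Borel field $g\colon\T^d\to\R^d$ define
\[
Z^g:=\exp\Big(\int_0^1g(B_t)\cdot dW_t-\frac12\int_0^1|g(B_t)|^2\,dt\Big).
\]
We use Girsanov's theorem in the following form, see \cite[Sections 3.5 and 5.3.B]{KS} applied to the periodic lift of $g$.

\begin{quote}
\emph{One has $\E Z^g=1$. The equation $dX_t=g(X_t)\,dt+dW_t$, with $X_0$ distributed as $B_0$, has a weak solution that is unique in law. On $[0,1]$ its law is the law of $B$ under $Z^g\,d\mathbb P$.}
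\end{quote}

Taking $B_0=x$ shows that the densities $p^\delta(x,\cdot)$ exist, and as usual we choose a jointly measurable version. From now on $B_0$ is \emph{uniformly distributed}. The theorem then gives, for all bounded Borel $F\colon\T^d\times\T^d\to\R$,
\begin{equation}\label{eq:girsanov}
\iint F(x,y)\,p^\delta(x,y)\,dx\,dy=\E\big[F(B_0,B_1)\,Z^{b+\delta\eta}\big].
\end{equation}
Each $B_t$ is uniform, so changing $g$ on a null set leaves $Z^g$ almost surely unchanged. Moreover,
\begin{equation}\label{eq:moment}
\E\big[(Z^g)^2\big]=\E\Big[Z^{2g}\exp\int_0^1|g(B_t)|^2\,dt\Big]\le e^{\|g\|_\infty^2}.
\end{equation}

The pair $(B_0,B_1)$ has density $k(y-x)$, where
\[
k(z):=(2\pi)^{-d/2}\sum_{n\in\Z^d}e^{-|z+n|^2/2}
\]
is continuous and strictly positive on $\T^d$. In particular $\E[F(B_0,B_1)^2]\le\|k\|_\infty\|F\|_2^2$, so
\[
J\colon L^2(\T^d\times\T^d)\to L^2(\Omega),\qquad JF:=F(B_0,B_1),
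\]
is a bounded operator. We denote its Hilbert space adjoint by $J^*$.

\begin{proposition}[Representation of the density]\label{prop:kernel}
For all $b,\eta\in L^\infty(\T^d;\R^d)$ and $\delta\in\R$,
\[
p^\delta=J^*Z^{b+\delta\eta}\in L^2(\T^d\times\T^d),\qquad\text{and}\qquad p^\delta>0\ \text{ a.e.}
\]
\end{proposition}

\begin{proof}
By \eqref{eq:moment}, $Z^{b+\delta\eta}\in L^2(\Omega)$. By \eqref{eq:girsanov}, the integrable functions $p^\delta$ and $J^*Z^{b+\delta\eta}$ have the same integral against every bounded $F$, so they agree a.e. Now let $F$ be the indicator of $\{p^\delta=0\}$. The left side of \eqref{eq:girsanov} vanishes and $Z^{b+\delta\eta}>0$, so $F(B_0,B_1)=0$ almost surely. Since $k>0$, we get $F=0$ a.e.
\end{proof}

\subsection{Differentiability of the density}
As $J^*$ is bounded and independent of the drift, it is enough to differentiate the weight.

\begin{proposition}[Derivative of the density]\label{prop:derivative}
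Fix $b\in L^\infty(\T^d;\R^d)$. For every $\eta\in L^\infty(\T^d;\R^d)$ the limit
\[
\dot p_\eta:=\lim_{\delta\to0}\frac{p^\delta-p^0}{\delta}
\]
exists in $L^2(\T^d\times\T^d)$, and the map $\eta\mapsto\dot p_\eta$ is linear and bounded.
\end{proposition}

\begin{proof}
Set
\[
N_\eta:=\int_0^1\eta(B_t)\cdot\big(dW_t-b(B_t)\,dt\big),\qquad
Q:=\int_0^1|\eta(B_t)|^2\,dt\le\|\eta\|_\infty^2.
\]
Expanding the square in the definition of the weight gives
\[
Z^{b+\delta\eta}=Z^b\,e^{\delta(N_\eta-\delta Q/2)}.
\]
Hence $(Z^{b+\delta\eta}-Z^b)/\delta\to Z^bN_\eta$ almost surely. For $0<|\delta|\le1$ and $a\in\R$, the exponential series gives $|e^{\delta a}-1|\le|\delta|\,e^{|a|}$. Therefore
\begin{equation}\label{eq:domination}
\Big|\frac{Z^{b+\delta\eta}-Z^b}{\delta}\Big|
\le Z^b\,e^{|N_\eta|+Q/2}
=e^{Q}\max\big(Z^{b+\eta},Z^{b-\eta}\big).
\end{equation}
The right side belongs to $L^2(\Omega)$ by \eqref{eq:moment}, so the convergence holds in $L^2(\Omega)$ by dominated convergence. Applying $J^*$, we find that $\dot p_\eta$ exists and equals $J^*(Z^bN_\eta)$, which is linear in $\eta$. Finally, \eqref{eq:domination} and \eqref{eq:moment} give
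\[
\|Z^bN_\eta\|_{L^2(\Omega)}\le2\,e^{1+(\|b\|_\infty+1)^2/2}\qquad\text{whenever }\|\eta\|_\infty\le1,
\]
so this linear map is bounded.
\end{proof}

\section{Transfer operator and invariant density}\label{sec:transfer}

We need two textbook facts.
\begin{itemize}
\item An integral operator with kernel $q\in L^2(\T^d\times\T^d)$ is compact on $L^2(\T^d)$ and has norm at most $\|q\|_2$, see \cite[Proposition II.4.7]{Con}.
\item (Fredholm alternative.) If $K$ is a compact operator on a Banach space and $\Id-K$ is injective, then $\Id-K$ has a bounded inverse, see \cite[Theorem 6.6]{Bre}.
\end{itemize}
By the first fact and Proposition \ref{prop:kernel}, $\cL_\delta$ is compact on $L^2(\T^d)$. Hence
\[
A_\delta f:=f-\cL_\delta f+\Big(\int f\,dx\Big)\mathbf 1
\]
defines a compact perturbation of the identity on $L^2(\T^d)$. Since $\cL_\delta$ preserves integrals,
\begin{equation}\label{eq:mass}
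\int A_\delta f\,dx=\int f\,dx.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
A fixed point $f\in L^1(\T^d)$ of $\cL_\delta$ cannot change sign. Indeed, if $f^+$ and $f^-$ were both non-zero, then $\cL_\delta f^+$ and $\cL_\delta f^-$ would be positive a.e., because $p^\delta$ is. This would give
\[
|f|=|\cL_\delta f^+-\cL_\delta f^-|<\cL_\delta f^++\cL_\delta f^-=\cL_\delta|f|\quad\text{a.e.},
\]
although the two sides have the same integral.

If $A_\delta f=0$, then $\int f\,dx=0$ by \eqref{eq:mass}. So $f$ is a fixed point of $\cL_\delta$ with integral zero, and $f=0$. By the Fredholm alternative, $A_\delta$ has a bounded inverse.

Again by \eqref{eq:mass}, the equation $A_\delta f=\mathbf 1$ holds exactly when $\int f\,dx=1$ and $\cL_\delta f=f$. Thus $f_\delta:=A_\delta^{-1}\mathbf 1$ is the unique fixed point of integral one, and $f_\delta\ge0$ since it cannot change sign. Finally, \eqref{eq:mass} shows that $A_\delta$ and $A_\delta^{-1}$ both preserve $V_{L^2}$, and on this space $A_\delta=\Id-\cL_\delta$.
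\end{proof}

\begin{remark}
The measure $f_\delta\,dx$ is also the unique stationary law of \eqref{eq:sde}. A probability measure invariant at time one has a density fixed by $\cL_\delta$, and the sign argument, applied to its difference with $f_\delta$, shows that this density is $f_\delta$. By the semigroup property, this applies in particular to the law at any time $t$ of the solution started from $f_\delta\,dx$.
\end{remark}

\section{Perturbations and linear response}\label{sec:response}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
By Proposition \ref{prop:derivative}, $(\cL_\delta-\cL_0)/\delta$ converges in operator norm to the integral operator with kernel $\dot p_\eta$. Hence $D(\eta)$ exists, with
\[
D(\eta)=\int\dot p_\eta(x,\cdot)f_0(x)\,dx,\qquad \|D(\eta)\|_2\le\|\dot p_\eta\|_2\,\|f_0\|_2.
\]
By the same proposition, $D$ is linear and bounded. Its values lie in the closed subspace $V_{L^2}$, because each $(\cL_\delta-\cL_0)f_0$ does. This proves (ii).

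Since $A_\delta f_\delta=\mathbf 1=A_0f_0$, we have $A_\delta(f_\delta-f_0)=(A_0-A_\delta)f_0=(\cL_\delta-\cL_0)f_0$. Also $A_\delta\to A_0$ in operator norm, so $A_\delta^{-1}\to A_0^{-1}$ in operator norm by continuity of inversion. Therefore, in $L^2(\T^d)$,
\[
\frac{f_\delta-f_0}{\delta}
=A_\delta^{-1}\,\frac{(\cL_\delta-\cL_0)f_0}{\delta}
\longrightarrow A_0^{-1}D(\eta)=(\Id-\cL_0)^{-1}D(\eta).
\]
Integrating against $\phi$ gives the formula for $R(\phi,\eta)$. It exhibits $R(\phi,\cdot)$ as a composition of bounded linear maps, which proves (iii).
\end{proof}

\section{Optimal response}\label{sec:optimal}

The passage from Theorem \ref{thm:main} to Theorem \ref{thm:opt} is the standard convexity argument used in \cite[Section 4]{AFG} and \cite[Section 6]{DFGJN}. We include it for completeness.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
By Theorem \ref{thm:main} and the Riesz representation theorem, there is $v\in\cH$ with $R(\phi,\eta)=\langle v,\eta\rangle_\cH$ for all $\eta\in\cH$. By hypothesis, $\langle v,\zeta\rangle_\cH\ne0$ for some $\zeta\in P$.

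(i) The closed, bounded, convex set $P$ is weakly compact, so a maximiser exists. If there were two, their midpoint $m$ would be a maximiser in the relative interior of $P$. The affine hull of $P$ contains $0$ and so is a linear space, which gives $m\pm\varepsilon\zeta\in P$ for small $\varepsilon>0$. One of these two points has a larger response than $m$, a contradiction.

(ii) By the Cauchy--Schwarz inequality, $\langle v,\eta\rangle_\cH\le\|v\|_\cH$ on the unit ball, with equality only at $\eta=v/\|v\|_\cH$. The coefficients of $v$ are $\langle v,e_i\rangle_\cH=R(\phi,e_i)$.
\end{proof}

\end{document}
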